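\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\FI}{\mathcal{I}}
\begin{document}
\title{Optimal large deviation rates for sequential estimation of
one-dimensional parameters from quantized data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{abstract}
\noindent We study the estimation of a parameter in a bounded
interval from $n$ sequentially designed experiments with finitely
many outcomes; in the main example each observation is only
compared with a threshold. At a fixed accuracy $\eps$, the error
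exponent is at most the Chernoff information of the best design
for two parameter values at distance $2\eps$. For thresholds in a
stochastically monotone model, this is the best exponent with
which a method-of-quantiles estimator separates the two values.
The best design depends on the unknown parameter. We prove that
one sequential procedure (depending on $n$ and $\eps$)
nevertheless attains the bound exactly, at all parameter values,
in two situations: for every small $\eps$, in smooth models whose
locally optimal design is unique, nondegenerate, well separated
and identifies the parameter; and for every $\eps$ and every
number of quantization cells, in location models with a positive
log-concave density. For Lipschitz log-likelihoods, and under a
uniqueness assumption, we give a necessary and sufficient
condition for one sequential design to attain a family of
two-point bounds simultaneously. In the standard Cauchy location
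model with one bit per observation the bound is the rate of the
sample median, and it can be attained if and only if
$\eps\leq\eps_c\simeq 1.066$.\\
\ \\
\emph{AMS Subject Classification:} 60F10; 62F12; 62L05.\\
\emph{Keywords:} Chernoff information; locally optimal design;
location parameter; method of quantiles; one-bit measurements.
\end{abstract}

\section{Introduction}\label{sec:introduction}
A Method of Quantiles (MQ) estimator of a real parameter $\theta$
is obtained by equating $F_\theta^{-1}(\lambda)$ to the sample
quantile of level $\lambda$. It is proved in (Bignozzi, Macci and
Petrella 2020) that, when the true value is $\theta_0$, such
estimators satisfy a large deviation principle with rate function
\begin{equation}\label{eq:MQ-rate}
I_{\lambda,\theta_0}(\theta)=H(\lambda|F_{\theta_0}(F_\theta^{-1}(\lambda))),
\end{equation}
where $H$ is the relative entropy between Bernoulli laws. Those
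authors look for the level which maximizes
$I_{\lambda,\theta_0}''(\theta_0)$, and they find that it can
depend on $\theta_0$. This raises two questions. In which class of
procedures is the best quantile optimal? And how much of its rate
is lost because the parameter is unknown?

The form of \eqref{eq:MQ-rate} suggests the class. The rate only
involves the indicators of the events $\{X_i\leq x\}$ for one
threshold $x$. It is therefore a natural benchmark for experiments
in which each observation answers a single binary question, chosen
in the light of the previous answers. This is the situation in
quantal bioassay, in sensitivity testing and in estimation under
communication constraints; see (Dixon and Mood 1948), (Robbins and
Monro 1951) and (Kipnis and Duchi 2022). The difficulty is that
the right threshold depends on $\theta_0$, like the locally optimal
designs of (Chernoff 1953).

For the asymptotic variance this difficulty is harmless, because a
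pilot sample of size $o(n)$ locates the right design; see
(Chaudhuri and Mykland 1993). In particular it is shown in (Kipnis
and Duchi 2022) that, for a class of symmetric log-concave
location models, the best asymptotic variance with one bit per
observation is that of the sample median, and that two rounds of
questions suffice. For large deviations the argument breaks down,
since the pilot sample is misleading with probability $e^{-o(n)}$.
The exact exponent is known for two simple hypotheses, where
adaptation is useless; see (Hayashi 2009) and (Nitinawarat, Atia
and Veeravalli 2013). Already for three hypotheses the pairwise
exponents can be incompatible (Berlekamp 1964), and in selection
problems the exponent of the best fixed allocation is in general
out of reach; see (Degenne 2023) and (Li and Wan 2026). For
estimation from binary answers we recall the exponential bounds of
(Burnashev and Zigangirov 1974), and the results of (Gretta and
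Price 2024) and (Lau and Scarlett 2026) for nonparametric classes,
where the dependence on the error probability is determined up to
constant factors. To our knowledge the optimal exponent was not
known even for the mean of a Normal distribution.

Our purpose is to determine when the exponent of the best design
can be attained without knowing the parameter. We fix an accuracy
$\eps>0$ and a bounded parameter interval, and we call a procedure
efficient if, for every $t$, it separates $t-\eps$ from $t+\eps$
with the best exponent available to an experimenter who is told
$t$ in advance. Procedures may depend on $n$ and $\eps$. We prove
the following results.
\begin{itemize}
\item For Lipschitz log-likelihoods, one sequential design attains
the optimal exponents of a family of pairs of hypotheses if and
only if an inequality of Jensen type holds for a single
experiment. Here each pair is assumed to have a unique optimal
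Chernoff weight (Theorem \ref{th:criterion}).
\item In every smooth model whose locally optimal design is unique,
nondegenerate, well separated and identifies the parameter,
efficient procedures exist for all sufficiently small $\eps$
(Theorem \ref{th:regular}). Thus the loss is exactly zero for
fixed $\eps$, and not merely negligible as $\eps\to0$.
\item In location models with a positive log-concave density,
efficient procedures exist for every $\eps$ and every number of
quantization cells (Theorem \ref{th:logconcave}). For the Normal,
logistic and Laplace distributions, the minimax exponent with one
bit per observation is the rate function of the sample median.
\item For the standard Cauchy distribution the last statement
holds if and only if $\eps\leq\eps_c\simeq1.066$ (Theorem
\ref{th:Cauchy}). We do not determine the optimal exponent for
$\eps>\eps_c$.
\end{itemize}
We also show that no bounded number of rounds of predetermined
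sizes is enough, for instance in the Normal model (Proposition
\ref{prop:rounds}).

Some of the tools are borrowed. The use of a two-point bound at a
fixed accuracy follows the theory for complete samples in (Sievers
1978) and (Kester and Kallenberg 1986). Our general design uses
exponential weights, and the criterion is in the spirit of the
approachability theorem; see (Blackwell 1956) and (Cesa-Bianchi
and Lugosi 2006). In the log-concave case we use the telescoping
argument for online gradient methods of (Zinkevich 2003).

The paper is organized as follows. Section \ref{sec:preliminaries}
contains the definitions and the two-point bound. Sections
\ref{sec:general}, \ref{sec:regular} and \ref{sec:location} give
the results for general designs, for regular models and for
location models. Specific distributions are treated in Section
\ref{sec:examples}.

\section{Preliminaries}\label{sec:preliminaries}
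We first define sequential procedures and their efficiency. We
then turn to quantized observations and to their connection with
MQ estimators.

\subsection{Sequential procedures}
Let $\Theta=(a,b)$ be a bounded interval, let $\D$ be a set of
designs, and let $m\geq2$. An experiment with design $d\in\D$
gives an answer in $\{1,\ldots,m\}$ with law $p_{\theta,d}$, which
is assumed to be continuous in $\theta$. A \emph{scheme} of length
$n$ chooses the $i$-th design $d_i$ as a function of the previous
answers $y^{i-1}=(y_1,\ldots,y_{i-1})$. The law $P_\theta$ of the
answers is then given by
$$L_\theta(y^n):=\prod_{i=1}^np_{\theta,d_i}(y_i).$$
A \emph{procedure} consists of a scheme and an estimator
$T_n=T_n(y^n)$ for each $n$.

Throughout the paper $0<2\eps<b-a$ and $J:=(a+\eps,b-\eps)$. We set
$$e_n(t):=P_{t-\eps}(T_n>t)+P_{t+\eps}(T_n\leq t)\quad(t\in J).$$
Projecting $T_n$ on the closure of $J$ does not change $e_n$, and
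after this projection
$P_\theta(|T_n-\theta|>\eps)\leq2\sup_te_n(t)$ for all
$\theta\in\Theta$. Conversely
$e_n(t)\leq2\sup_\theta P_\theta(|T_n-\theta|>\eps)$ when $t$ is
not one of the finitely many values of $T_n$, and hence for all
$t\in J$ by right continuity. Therefore the minimax error
probability
$$r_n(\eps):=\inf_{\mathrm{scheme},\,T_n}\ \sup_{\theta\in\Theta}P_\theta(|T_n-\theta|>\eps)$$
agrees with $\inf\sup_te_n(t)$ up to a factor 2. We also have
\begin{equation}\label{eq:beta}
e_n(t)\geq\beta_n(t-\eps,t+\eps),\quad\mbox{where}\quad
\beta_n(\theta,\theta'):=\sum_{y^n}\min\{L_\theta(y^n),L_{\theta'}(y^n)\}.
\end{equation}

\subsection{The two-point bound}
Let $K(q|p):=\sum_yq(y)\log(q(y)/p(y))$, and write $H(\lambda|p)$
for this quantity in the case of Bernoulli laws. For a finitely
supported probability $\nu$ on $\Theta$ we set
\begin{equation}\label{eq:def-B}
B(\nu,d):=-\log\sum_y\prod_{\theta:\nu(\theta)>0}p_{\theta,d}(y)^{\nu(\theta)}
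=\min_q\int K(q|p_{\theta,d})\,\nu(d\theta)
\end{equation}
and $\Psi(\nu):=\sup_{d\in\D}B(\nu,d)$. When the minimum in
\eqref{eq:def-B} is finite, it is attained by the law proportional
to the product, which we call the \emph{tilted law}. With
$\nu^s_{\theta,\theta'}:=s\delta_\theta+(1-s)\delta_{\theta'}$, the
Chernoff information of a design and its optimal value are
$$C(\theta,\theta';d):=\sup_{0<s<1}B(\nu^s_{\theta,\theta'},d),\qquad
C(\theta,\theta'):=\sup_{d\in\D}C(\theta,\theta';d).$$
Finally we put $C_\eps(t):=C(t-\eps,t+\eps)$.

It is known that adaptation does not improve the Chernoff exponent
for two hypotheses; see Corollary 2 in (Hayashi 2009). We need a
uniform version of this fact with unequal weights, so we include a
proof.

\begin{lemma}[Two hypotheses]\label{lem:two-point}
Let $C(\theta,\theta')<\infty$ and $\delta>0$. There exists $n_0$,
depending only on $m$, $\delta$ and $C(\theta,\theta')$, with the
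following property. Let $h,h'\in[-1,1]$ and
$$R(d):=\sup_{0<s<1}\{B(\nu^s_{\theta,\theta'},d)+sh+(1-s)h'\}.$$
If a scheme of length $n\geq n_0$ satisfies $\sum_iR(d_i)\leq nr$
for every $y^n$, then
$$\sum_{y^n}\min\{e^{-nh}L_\theta,e^{-nh'}L_{\theta'}\}\geq e^{-n(r+\delta)}.$$
\end{lemma}
\begin{proof}
Fix $d$ and write $p=p_{\theta,d}$, $p'=p_{\theta',d}$. We apply
\eqref{eq:def-B} and the minimax theorem to the laws carried by
the common support of $p$ and $p'$, which is not empty. This gives
a law $q$ such that
$$K(q|p)+h\leq R(d)\quad\mbox{and}\quad K(q|p')+h'\leq R(d).$$
Both entropies are at most $C(\theta,\theta')+2$. Let $q_d$ be $q$
conditioned on $\{y:q(y)\geq\eta\}$, for a small $\eta>0$. The
discarded terms of $K(q|p)$ have sum at least $m\eta\log\eta$, so
$$K(q_d|p)\leq\frac{K(q|p)-m\eta\log\eta}{1-m\eta}-\log(1-m\eta)\leq K(q|p)+\frac\delta3$$
for a suitable $\eta$ depending only on $m$, $\delta$ and
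$C(\theta,\theta')$. On the support of $q_d$ we have
$\log\eta\leq\log(q_d/p)\leq(K(q_d|p)+\log m)/\eta$. The same
bounds hold for $p'$.

Let $Q$ be the law of the answers when the $i$-th one is drawn
from $q_{d_i}$. Under $Q$,
$\log(Q/L_\theta)-\sum_iK(q_{d_i}|p_{\theta,d_i})$ is a sum of
uniformly bounded martingale differences, and likewise for
$\theta'$. By Chebyshev's inequality, for large $n$ both sums are
at most $n\delta/3$ on a set of $Q$-probability at least $1/2$. On
this set the minimum in the statement is at least
$Q(y^n)e^{-n(r+2\delta/3)}$, and the result follows.
\end{proof}

By \eqref{eq:beta} and Lemma \ref{lem:two-point} with $h=h'=0$,
every procedure satisfies
\begin{equation}\label{eq:oracle-bound}
\limsup_{n\to\infty}-\frac1n\log e_n(t)\leq C_\eps(t)\quad\mbox{for all}\ t\in J.
\end{equation}
For one given $t$, this bound is approached by repeating a nearly
optimal design. This motivates the next definition.

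\begin{definition}\label{def:efficient}
A procedure is \emph{efficient} at accuracy $\eps$ if
$-\frac1n\log e_n(t)\to C_\eps(t)$ for every $t\in J$.
\end{definition}

\subsection{Quantized observations and MQ estimators}
By \emph{quantized observations} we mean the following setting.
The variables $X_1,X_2,\ldots$ are i.i.d.\ with distribution
function $F_\theta$ and positive density $f_\theta$ on $\R$, where
$f_\theta(x)$ is continuous in $\theta$ and the laws are distinct.
A design is a \emph{quantizer}, namely a Markov kernel $d(y|x)$
from $\R$ to $\{1,\ldots,m\}$, and
$p_{\theta,d}(y)=\int d(y|x)f_\theta(x)dx$. Up to null sets, the
quantizers form a compact metrizable space in the weak$^*$
topology, on which $p_{\theta,d}$ is continuous. For $m=2$, the
\emph{threshold} $x\in[-\infty,\infty]$ is the quantizer which
reports whether $X_i\leq x$; the thresholds form a closed subset.

The next lemma is a form of the optimality of likelihood ratio
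quantizers, for which see (Tsitsiklis 1993).

\begin{lemma}[Optimal quantizers]\label{lem:quantizers}
Let $\theta\neq\theta'$. Then $B(\nu^s_{\theta,\theta'},d)$ is
finite and jointly continuous in $s\in[0,1]$ and in the quantizer
$d$. Its maximum is attained by some $s\in(0,1)$ and by a
partition whose cells are preimages of intervals under
$f_{\theta'}/f_\theta$. If $m=2$ and the level sets of this ratio
are null, every optimal quantizer has this form.
\end{lemma}
\begin{proof}
By H\"older's inequality
$0\leq B(\nu^s_{\theta,\theta'},d)\leq-\log\int f_\theta^sf_{\theta'}^{1-s}$.
The right hand side is finite and tends to zero as $s$ tends to 0
or 1, which gives the continuity. The maximum is positive, so any
maximizer $(s,d)$ has $0<s<1$. For the answers with positive
probability, put $\rho_y:=p_{\theta',d}(y)/p_{\theta,d}(y)$ and
$\chi_y:=s\rho_y^{1-s}f_\theta+(1-s)\rho_y^{-s}f_{\theta'}$. Let
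$\tilde d$ report the least $y$ which minimizes $\chi_y(x)$. Since
$u^sv^{1-s}\leq s\rho^{1-s}u+(1-s)\rho^{-s}v$, with equality for
$v=\rho u$, we get
$$e^{-B(\nu^s_{\theta,\theta'},d)}=\int\sum_yd(y|x)\chi_y(x)dx\geq\int\min_y\chi_y(x)dx
\geq e^{-B(\nu^s_{\theta,\theta'},\tilde d)}.$$
Thus $\tilde d$ is optimal, and $d(\cdot|x)$ is carried by the
minimizers for almost every $x$. The functions $\chi_y/f_\theta$
are affine in $f_{\theta'}/f_\theta$, and for $m=2$ they are
distinct because the maximum is positive. Both claims follow.
\end{proof}

\begin{remark}[The bound in terms of MQ estimators]\label{rem:MQ}
Let $\D$ be the set of thresholds, let $F_\theta(x)$ be strictly
monotone in $\theta$, and let $\theta<\theta'$. By
\eqref{eq:def-B} and the minimax theorem, $C(\theta,\theta';x)$ is
the minimum over $\lambda$ of the larger of $H(\lambda|F_\theta(x))$
and $H(\lambda|F_{\theta'}(x))$. Put $\lambda=F_u(x)$. As $u$ goes
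from $\theta$ to $\theta'$, the first entropy increases from zero
and the second decreases to zero, so $C(\theta,\theta';x)$ is their
value at the crossing point. Hence, with the notation
\eqref{eq:MQ-rate},
$$C(\theta,\theta')=\sup_{0<\lambda<1}\ \sup_{\theta<u<\theta'}\min\{I_{\lambda,\theta}(u),I_{\lambda,\theta'}(u)\}.$$
This is the best exponent obtained by comparing an MQ estimator
with a constant. If the likelihood ratios are monotone, Lemma
\ref{lem:quantizers} shows that the value is the same when all
binary quantizers are allowed. Moreover, in smooth models the
Fisher information of the threshold $F_\theta^{-1}(\lambda)$ is
$I_{\lambda,\theta}''(\theta)$. So the optimal level of (Bignozzi,
Macci and Petrella 2020) corresponds to the locally optimal design.
\end{remark}

\section{Results for general designs}\label{sec:general}
Here we characterize the families of two-point bounds which can be
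attained by the same schemes, and we show how to pass from tests
to an estimator. We use the following condition.

\begin{condition}\label{cond:Lipschitz}
There exists $M>0$ such that
$p_{\theta,d}(y)\leq e^{M|\theta-\theta'|}p_{\theta',d}(y)$ for all
$\theta,\theta',d,y$.
\end{condition}

Put $M_0:=M(b-a)$. Under this condition $B(\nu,d)\leq M_0$, and
$B(\nu,d)$ is Lipschitz in $\nu$ for the total variation distance,
uniformly in $d$. An answer which has probability zero for one
$\theta$ has probability zero for all $\theta$; such answers are
omitted from the sums below.

Consider a set $\mathcal{F}$ of quadruples
$j=(\theta_j,\theta_j',s_j,c_j)\in\Theta^2\times[0,1]\times[0,\infty)$,
and put $\nu_j:=\nu^{s_j}_{\theta_j,\theta_j'}$. We say that
$\mathcal{F}$ is \emph{compatible} if
\begin{equation}\label{eq:compatible}
\Psi\Big(\sum_j\pi_j\nu_j\Big)\geq\sum_j\pi_jc_j
\end{equation}
for every finitely supported probability $\pi$ on $\mathcal{F}$. We
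also write
$$Z_j(y^i):=e^{ic_j}L_{\theta_j}(y^i)^{s_j}L_{\theta_j'}(y^i)^{1-s_j}.$$

\begin{proposition}[Construction of the scheme]\label{prop:scheme}
Assume that Condition \ref{cond:Lipschitz} holds and that
$\mathcal{F}$ is compatible. Then there exist a constant $\kappa$
and, for each $n\geq2$, a scheme such that
$$\sum_{y^n}\sup_{j\in\mathcal{F}}Z_j(y^n)\leq e^{\kappa\sqrt{n\log n}}.$$
\end{proposition}
\begin{proof}
By \eqref{eq:compatible} we have $c_j\leq M_0$, so $\mathcal{F}$ is
a bounded subset of $\R^4$. The function
$$w_j(y,d):=c_j+s_j\log p_{\theta_j,d}(y)+(1-s_j)\log p_{\theta_j',d}(y)$$
is Lipschitz in $j$, uniformly in $(y,d)$. In particular its
oscillation over $j$ is bounded by a constant $A$. Let
$\mathcal{F}_n\subset\mathcal{F}$ be a $1/n$-net with $N=O(n^4)$
points. For every scheme,
$\sup_{\mathcal{F}}Z_j(y^n)\leq A'\max_{\mathcal{F}_n}Z_j(y^n)$ with
a constant $A'$.

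Put $\eta:=\sqrt{(\log n)/n}$ and
$U(y^i):=(\sum_{j\in\mathcal{F}_n}Z_j(y^i)^\eta)^{1/\eta}$. After
the answers $y^i$, let $\pi_j$ be proportional to $Z_j(y^i)^\eta$ on
$\mathcal{F}_n$. By \eqref{eq:compatible} we can choose the next
design $d$ so that
$$B\Big(\sum_j\pi_j\nu_j,d\Big)\geq\sum_j\pi_jc_j-\frac1n.$$
Hoeffding's lemma then gives
\begin{align*}
\sum_y\frac{U(y^i,y)}{U(y^i)}&=\sum_y\Big(\sum_j\pi_je^{\eta w_j(y,d)}\Big)^{1/\eta}\\
&\leq e^{\eta A^2/8}\sum_y\exp\Big(\sum_j\pi_jw_j(y,d)\Big)\leq e^{\eta A^2/8+1/n}.
\end{align*}
The initial value of $U$ is $N^{1/\eta}$. By induction
$\sum_{y^n}U(y^n)\leq N^{1/\eta}e^{n\eta A^2/8+1}$, and this
suffices because $\max_{\mathcal{F}_n}Z_j\leq U$.
\end{proof}

When the $c_j$ are the optimal exponents, compatibility is also
necessary. The reason is that a violation of
\eqref{eq:compatible} during a fraction $\eta$ of the steps lowers
an exponent by an amount of order $\eta$, while the imbalance which
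it creates between the two likelihoods can be removed at a cost
$o(\eta)$.

\begin{theorem}[Simultaneous attainment of two-point bounds]\label{th:criterion}
Assume that Condition \ref{cond:Lipschitz} holds. Let
$(\theta_j,\theta_j')$ be any family of pairs such that each
function $\Psi_j(s):=\Psi(\nu^s_{\theta_j,\theta_j'})$ has a unique
maximizer $s_j$ in $[0,1]$, and put
$c_j:=C(\theta_j,\theta_j')=\Psi(\nu_j)$. The following statements
are equivalent.\\
(i) There is one sequence of schemes such that
$-\frac1n\log\beta_n(\theta_j,\theta_j')\to c_j$ for all $j$.\\
(ii) $\Psi(\sum_j\pi_j\nu_j)\geq\sum_j\pi_j\Psi(\nu_j)$ for every
finitely supported probability $\pi$.\\
Moreover, if (ii) fails for some $\pi$ with support $S$, there
exists $\alpha>0$ such that, for all large $n$ and all schemes,
\begin{equation}\label{eq:strict-loss}
\sum_{j\in S}e^{nc_j}\beta_n(\theta_j,\theta_j')\geq e^{\alpha n}.
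\end{equation}
\end{theorem}
\begin{proof}
A minimum is at most a geometric mean. So (ii) implies (i) by
Proposition \ref{prop:scheme} and Lemma \ref{lem:two-point}. It
remains to prove \eqref{eq:strict-loss}, which excludes (i).

Let $\nu:=\sum_j\pi_j\nu_j$ satisfy
$\Psi(\nu)\leq\sum_j\pi_jc_j-\delta$ with $\delta>0$. We sum over
the answers one at a time, starting from the last. For every
scheme and every $k\leq n$ this yields
\begin{equation}\label{eq:first-phase}
\sum_{y^k}\sum_{j\in S}Z_j(y^k)\geq\sum_{y^k}\prod_{j\in S}Z_j(y^k)^{\pi_j}\geq e^{\delta k}.
\end{equation}
Each $\Psi_j$ is continuous. Hence there exists $\rho\in(0,1)$ such
that $\Psi_j(s)\leq c_j-\rho$ whenever $j\in S$ and
$|s-s_j|\geq\delta/(2M_0)$. It follows that
\begin{equation}\label{eq:rebalance}
\sup_{0<s<1}\{\Psi_j(s)+(s_j-s)z\}\leq c_j+\frac{\delta|z|}{2M_0}\quad\mbox{for}\ |z|\leq\rho.
\end{equation}
Fix $\eta>0$ so small that $k:=\lceil\eta n\rceil$ satisfies
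$M_0k\leq\rho(n-k)$ for large $n$. Given $j\in S$ and $y^k$, put
$$z:=\frac1{n-k}\log\frac{L_{\theta_j}(y^k)}{L_{\theta_j'}(y^k)},
\quad\mbox{so that}\quad|z|\leq\frac{M_0k}{n-k}\leq\rho.$$
With $h:=-(1-s_j)z$ and $h':=s_jz$ we have
$$L_{\theta_j}(y^k)=e^{-kc_j}Z_j(y^k)e^{-(n-k)h},\qquad
L_{\theta_j'}(y^k)=e^{-kc_j}Z_j(y^k)e^{-(n-k)h'},$$
and $sh+(1-s)h'=(s_j-s)z$. We apply Lemma \ref{lem:two-point} to
the last $n-k$ steps, with $\eta\delta/4$ in place of $\delta$, and
we use \eqref{eq:rebalance}. For large $n$, the continuations of
$y^k$ contribute at least
$$Z_j(y^k)\exp\Big(-nc_j-\frac{\delta k}2-\frac{\eta\delta n}4\Big)$$
to $\beta_n(\theta_j,\theta_j')$. We multiply by $e^{nc_j}$, sum
over $y^k$ and $j$, and use \eqref{eq:first-phase}. This gives
\eqref{eq:strict-loss} with $\alpha=\eta\delta/4$.
\end{proof}

The tests for different values of $t$ must be ordered if they are
to come from one estimator. For this reason we also consider pairs
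at distance larger than $2\eps$.

\begin{proposition}[From tests to an estimator]\label{prop:estimator}
Assume that Condition \ref{cond:Lipschitz} holds. Let
$c:J\to[0,\infty)$ be continuous and let $s:J\to[0,1]$. Suppose
that the quadruples
$$\big(t-\eps,\ u+\eps,\ s(t),\ s(t)c(t)+(1-s(t))c(u)\big)\qquad(t,u\in J,\ t\leq u)$$
form a compatible set. Then there is a procedure such that
$e_n(t)\leq e^{-nc(t)+\kappa\sqrt{n\log n}}$ for all $t\in J$ and
$n\geq2$.
\end{proposition}
\begin{proof}
We use the scheme of Proposition \ref{prop:scheme} and set
$$W(y^n):=\sup_{t\leq u}\min\{e^{nc(t)}L_{t-\eps}(y^n),e^{nc(u)}L_{u+\eps}(y^n)\},$$
so that $\sum_{y^n}W(y^n)\leq e^{\kappa\sqrt{n\log n}}$. The sets
$$A_-:=\{t\in J:e^{nc(t)}L_{t-\eps}>W\},\qquad A_+:=\{u\in J:e^{nc(u)}L_{u+\eps}>W\}$$
are open, and every point of $A_+$ is smaller than every point of
$A_-$. Let $T_n:=\inf A_-$, with $T_n:=b-\eps$ if $A_-$ is empty.
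If $T_n>t$ then $t\notin A_-$, and if $T_n\leq t$ then
$t\notin A_+$. Hence $e_n(t)\leq e^{-nc(t)}\sum_{y^n}W(y^n)$.
\end{proof}

The scheme above is updated at every step, and the last result of
this section shows that a bounded number of updates is not enough.
We say that a procedure uses at most $N$ \emph{rounds} if
$\{1,\ldots,n\}$ is split into at most $N$ consecutive blocks,
depending only on $n$, and the designs in each block depend only
on the answers in earlier blocks.

\begin{proposition}[Bounded number of rounds]\label{prop:rounds}
Consider quantized observations, with all quantizers allowed.
Suppose that, for some $t,u\in J$, no quantizer is optimal for both
$(t-\eps,t+\eps)$ and $(u-\eps,u+\eps)$. Then no procedure with a
bounded number of rounds is efficient.
\end{proposition}
\begin{proof}
By compactness and Lemma \ref{lem:quantizers}, there exists
$\delta>0$ such that
$$C(t-\eps,t+\eps;d)+C(u-\eps,u+\eps;d)\leq C_\eps(t)+C_\eps(u)-2\delta\quad\mbox{for all}\ d.$$
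Along a subsequence the block lengths divided by $n$ converge. So
some block starts after $k=o(n)$ steps and has length at least
$\eta n$, with $\eta>0$. Let $f_*$ be the minimum of the four
densities $f_{t\pm\eps}$, $f_{u\pm\eps}$. Every quantizer has an
answer whose probability is at least $m^{-1}\int f_*>0$ under all
four laws. Hence some $y^k$ has probability $e^{-o(n)}$ under all
of them.

Given this $y^k$, the designs of the block are fixed. For one of
the two pairs their average Chernoff information is below the
optimum by at least $\delta$; along a further subsequence we may
suppose that it is the first pair. Lemma \ref{lem:two-point},
applied to the last $n-k$ steps, gives
$e_n(t)\geq\exp(-nC_\eps(t)+\eta\delta n-o(n))$.
\end{proof}

\section{Results for regular models}\label{sec:regular}
In this section we verify compatibility for all small $\eps$ in
smooth models. We write
$\FI(\theta,d):=\sum_yp_{\theta,d}(y)(\partial_\theta\log p_{\theta,d}(y))^2$
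for the Fisher information of a design.

\begin{condition}\label{cond:regular}
There exist $c_0>0$ and a compact subset $D$ of a Euclidean space,
with $D\subset\D$, such that the following hold.\\
(i) The laws $p_{\theta,d}$ extend to a family of positive laws of
class $C^\infty$ on a neighborhood of $[a,b]\times D$, and
$\|p_{\theta,d}-p_{\theta',d}\|_1\geq c_0|\theta-\theta'|$ for
$\theta,\theta'\in[a,b]$ and $d\in D$.\\
(ii) For each $\theta\in[a,b]$, $\FI(\theta,\cdot)$ has a unique
maximizer $d^*(\theta)$ on $D$; this is an interior point of $D$,
and the Hessian there is negative definite.\\
(iii) For $d\in\D\setminus D$, each $p_{\theta,d}(y)$ is either
identically zero or positive and of class $C^1$ in $\theta$, and
for all $\theta\in\Theta$
$$\FI(\theta,d)\leq\FI(\theta,d^*(\theta))-c_0,\qquad
\sum_yp_{\theta,d}(y)|\partial_\theta\log p_{\theta,d}(y)|^3\leq\frac1{c_0}.$$
\end{condition}

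\begin{theorem}[Efficiency for small fixed accuracy]\label{th:regular}
Assume that Condition \ref{cond:regular} holds. Then there exists
$\eps_0>0$ such that, for each $\eps\in(0,\eps_0)$, there are a
procedure and a constant $\kappa$ with
$$e_n(t)\leq\exp\big(-nC_\eps(t)+\kappa\sqrt{n\log n}\big)\quad\mbox{for all}\ t\in J\ \mbox{and}\ n\geq2.$$
In particular this procedure is efficient.
\end{theorem}
\begin{proof}
Throughout the proof $\eps$ is small, and the constants in
$O(\cdot)$ depend only on the model.

\underline{Step 1: the optimal design for one pair}. For $d\in D$,
the function $B(\nu^s_{t-\eps,t+\eps},d)$ is smooth, and it
vanishes at $\eps=0$ together with its derivative in $\eps$. After
division by $\eps^2$ it is therefore still smooth in
$(\eps,t,s,d)$, with value $2s(1-s)\FI(t,d)$ at $\eps=0$. By (i) we
have $\FI\geq c_0^2$ on $[a,b]\times D$. So this value has the
unique and nondegenerate maximizer $(1/2,d^*(t))$. By compactness
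and the implicit function theorem, $B(\nu^s_{t-\eps,t+\eps},d)$ has
a unique maximizer $(s(t),d(t))$ on $[0,1]\times D$, which is
interior and smooth in $(\eps,t)$ up to $\eps=0$. The maximum is
$\frac12\FI(t,d^*(t))\eps^2+O(\eps^3)$.

To exclude the other designs we use the inequality
$$su+(1-s)v-u^sv^{1-s}\leq\tfrac12(\sqrt u-\sqrt v)^2+A|u^{1/3}-v^{1/3}|^3\qquad(u,v\geq0,\ 0<s<1),$$
where $A$ is an absolute constant. By homogeneity it suffices to
check it for $\max\{u,v\}=1$; there it follows from Taylor's
formula near $u=v$, and elsewhere from the fact that the left hand
side is at most 1. We take $u=p_{t-\eps,d}(y)$ and
$v=p_{t+\eps,d}(y)$, sum over $y$, and write the differences of
the roots as integrals over $[t-\eps,t+\eps]$. By Minkowski's
inequality and (iii),
$$1-e^{-B(\nu^s_{t-\eps,t+\eps},d)}\leq\tfrac12(\FI(t,d^*(t))-c_0)\eps^2+O(\eps^3)\quad\mbox{for}\ d\notin D.$$
Thus $(s(t),d(t))$ attains $C_\eps(t)$. It follows that $C_\eps$
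and its first two derivatives in $t$ are $O(\eps^2)$, that
$s(t)\in[1/3,2/3]$, and that $s'(t)=O(1)$.

\underline{Step 2: reduction to one inequality}. We only use the
designs in $D$, for which Condition \ref{cond:Lipschitz} holds, and
we apply Proposition \ref{prop:estimator} with $c=C_\eps$. Let
$\pi$ be a finitely supported law on $\{(t,u)\in J^2:t\leq u\}$.
Draw $(t,u)$ from $\pi$, and let $(\tau,\sigma)$ be $(t,-1)$ with
probability $s(t)$ and $(u,+1)$ otherwise. Let $\nu$ be the law of
$\vartheta:=\tau+\sigma\eps$, and let $\mu$ and $V$ be the mean and
the variance of $\tau$. Note that $\E(t-\mu)^2\leq3V$. We shall
prove that
\begin{equation}\label{eq:goal}
B(\nu,d(\mu))\geq\E C_\eps(\tau),
\end{equation}
which gives \eqref{eq:compatible}. We write
$p_\theta:=p_{\theta,d(\mu)}$ and
$\ell(\theta):=(\log p_\theta(y))_y$.

\underline{Step 3: small variance}. Let
$v:=s(\mu)\ell(\mu-\eps)+(1-s(\mu))\ell(\mu+\eps)$, let $q$ be the
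law proportional to $e^v$, and put $k(\theta):=K(q|p_\theta)$ and
$\Delta:=\E\ell(\vartheta)-v$. We have
$$\ell(\vartheta)=\ell(\mu+\sigma\eps)+\ell'(\mu)(\tau-\mu)+O\big(\eps|\tau-\mu|+(\tau-\mu)^2\big)$$
and
$$\E\ell(\mu+\sigma\eps)-v=(\E s(t)-s(\mu))(\ell(\mu-\eps)-\ell(\mu+\eps))=O(\eps\sqrt V).$$
Hence $\Delta=O(\eps\sqrt V+V)$. By Hoeffding's lemma,
\begin{equation}\label{eq:expansion}
B(\nu,d(\mu))=C_\eps(\mu)-\log\sum_yq(y)e^{\Delta(y)}\geq\E k(\vartheta)-O(\eps^2V+V^2),
\end{equation}
where we used $C_\eps(\mu)-\sum_yq(y)\Delta(y)=\E k(\vartheta)$.

The point $(s(\mu),d(\mu))$ is an interior maximizer. So the
derivative in $s$ vanishes there, and $C_\eps'(\mu)$ is the partial
derivative in $t$. Explicitly,
$$k(\mu-\eps)=k(\mu+\eps)=C_\eps(\mu),\qquad
C_\eps'(\mu)=s(\mu)k'(\mu-\eps)+(1-s(\mu))k'(\mu+\eps).$$
Let $g_\pm(x):=k(x\pm\eps)-C_\eps(x)$ for $x\in J$. Then
$g_\pm(\mu)=0$, $g_-'(\mu)=-(1-s(\mu))\rho$ and
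$g_+'(\mu)=s(\mu)\rho$, where
$$\rho:=k'(\mu+\eps)-k'(\mu-\eps)=2\eps\FI(\mu,d(\mu))+O(\eps^2)\geq0.$$
Here we used $q=p_\mu+O(\eps)$. For the same reason $g_\pm''$
differs by $O(\eps)$, uniformly on $J$, from the second derivative
of $x\mapsto K(p_\mu|p_x)$. The latter function vanishes at $\mu$
with its derivative, and it is at least $c_0^2(x-\mu)^2/2$ by
Pinsker's inequality and (i). Therefore
$$g_\pm(x)\geq g_\pm'(\mu)(x-\mu)+\frac{c_0^2}4(x-\mu)^2\quad\mbox{for all}\ x\in J.$$
Since $u\geq t$, the linear terms satisfy
\begin{align*}
\E[g_\sigma'(\mu)(\tau-\mu)]
&=\rho\,\E\big[(1-s(t))s(\mu)(u-\mu)-s(t)(1-s(\mu))(t-\mu)\big]\\
&\geq\rho\,\E[(s(\mu)-s(t))(t-\mu)]\geq-O(\eps V).
\end{align*}
Together with \eqref{eq:expansion}, this gives
$$B(\nu,d(\mu))-\E C_\eps(\tau)\geq V\Big(\frac{c_0^2}4-O(\eps)-O(V)\Big).$$
So there exists $V_0>0$, depending only on the model, such that
\eqref{eq:goal} holds for $V\leq V_0$ and all small $\eps$.

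\underline{Step 4: large variance}. Let $V>V_0$, and let
$\vartheta'$ be an independent copy of $\vartheta$. By
\eqref{eq:def-B}, Pinsker's inequality and (i),
$$B(\nu,d(\mu))\geq\frac18\E\|p_\vartheta-p_{\vartheta'}\|_1^2
\geq\frac{c_0^2}4\mathrm{Var}(\vartheta)\geq\frac{c_0^2}4(\sqrt{V_0}-\eps)^2.$$
For small $\eps$ this exceeds $\sup_JC_\eps=O(\eps^2)$. So
\eqref{eq:goal} holds in all cases, and efficiency follows from
\eqref{eq:oracle-bound}.
\end{proof}

\section{Results for location models}\label{sec:location}
We now consider quantized observations with
$f_\theta(x)=f(x-\theta)$ and $F_\theta(x)=F(x-\theta)$, and $\eps$
is no longer assumed to be small. By translation, $C_\eps(t)$ is a
constant $C_\eps$.

Suppose first that $f$ is log-concave. The likelihood ratios are
then monotone. By Lemma \ref{lem:quantizers}, $C_\eps=C(-\eps,\eps)$
is attained by some $s\in(0,1)$ and by a partition of $\R$ into
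intervals $A_y$; we discard the null cells. We put
$$P_y(v):=\int_{A_y}f(x-v)dx,\qquad g_y(v):=s\log P_y(v-\eps)+(1-s)\log P_y(v+\eps),$$
and $\psi_y:=g_y'(0)$. Given $\gamma>0$, we define a scheme by
translating this partition:
\begin{equation}\label{eq:recursion}
\tau_1:=0,\qquad Y_i:=y\ \mbox{if}\ X_i-\tau_i\in A_y,\qquad\tau_{i+1}:=\tau_i+\gamma\psi_{Y_i}.
\end{equation}
We use the likelihood ratio estimator of (Huber 1968) and (Sievers
1978), namely
$$T_n:=\inf\{t\in J:L_{t+\eps}\leq L_{t-\eps}\},$$
with $T_n:=b-\eps$ if the set is empty.

\begin{theorem}[Log-concave densities]\label{th:logconcave}
Let $f$ be positive and log-concave on $\R$, let $m\geq2$, and let
all quantizers with $m$ answers be allowed. For every
$\eps<(b-a)/2$, the procedure above satisfies
\begin{equation}\label{eq:finite-sample}
e_n(t)\leq\exp\Big(-nC_\eps+\frac{t^2}{2\gamma}+\frac{n\gamma}2\max_y\psi_y^2\Big)
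\quad\mbox{for all}\ t\in J\ \mbox{and}\ n\geq1.
\end{equation}
Hence it is efficient if $\gamma=\gamma_n\to0$ and
$n\gamma_n\to\infty$, and
$$\lim_{n\to\infty}-\frac1n\log r_n(\eps)=C_\eps.$$
\end{theorem}
\begin{proof}
Convolutions of log-concave functions are log-concave
(Pr\'ekopa 1973), so $\log P_y$ and $g_y$ are concave. Thus
$\log L_\theta=\sum_i\log P_{y_i}(\theta-\tau_i)$ is concave in
$\theta$, and $L_{t+\eps}/L_{t-\eps}$ is continuous and
nonincreasing in $t$. For $t\in J$ we therefore have $T_n\leq t$ if
and only if $L_{t+\eps}\leq L_{t-\eps}$. It follows that
$$e_n(t)=\beta_n(t-\eps,t+\eps)\leq\sum_{y^n}L_{t-\eps}^sL_{t+\eps}^{1-s}
=\sum_{y^n}\exp\Big(\sum_ig_{y_i}(t-\tau_i)\Big).$$
By concavity $g_y(t-\tau_i)\leq g_y(0)+\psi_y(t-\tau_i)$. Moreover,
by \eqref{eq:recursion}, for every sequence of answers
$$\sum_i\psi_{y_i}(t-\tau_i)=\frac{t^2-(t-\tau_{n+1})^2}{2\gamma}+\frac\gamma2\sum_i\psi_{y_i}^2.$$
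Finally
$\sum_{y^n}\prod_ie^{g_{y_i}(0)}=(\sum_ye^{g_y(0)})^n=e^{-nC_\eps}$.
This proves \eqref{eq:finite-sample}. The other statements follow
from \eqref{eq:oracle-bound} and the boundedness of $J$.
\end{proof}

Without log-concavity the conclusion can fail. For binary answers,
the criterion of Theorem \ref{th:criterion} reduces to an
inequality for the rate function of a single sample quantile.

\begin{theorem}[An explicit criterion for binary answers]\label{th:explicit}
Let $\log f$ be Lipschitz on $\R$, let $m=2$, and let $\D$ be either
the set of all quantizers or the set of thresholds. Assume that,
up to exchanging the answers, the only optimal design for
$(-\eps,\eps)$ is a threshold $x^*$. Let $s$ maximize
$B(\nu^s_{-\eps,\eps},x^*)$, and let $\lambda$ be the probability of
the answer $\{X_i\leq x^*\}$ under the corresponding tilted law.
Consider the inequality
\begin{equation}\label{eq:explicit}
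sH(\lambda|F(x+\eps))+(1-s)H(\lambda|F(x-\eps))\geq C_\eps.
\end{equation}
(i) If \eqref{eq:explicit} holds for all $x\in\R$, then an efficient
procedure exists and $-\frac1n\log r_n(\eps)\to C_\eps$.\\
(ii) If \eqref{eq:explicit} fails for some $x$ with
$|x-x^*|<b-a-2\eps$, then no procedure is efficient and
$\limsup_n-\frac1n\log r_n(\eps)<C_\eps$.
\end{theorem}
\begin{proof}
Condition \ref{cond:Lipschitz} holds because $\log f$ is Lipschitz.

(i) Put $I(z):=H(\lambda|F(z))$. This function does not increase
when $z$ moves towards $F^{-1}(\lambda)$. A contraction about this
point shows that \eqref{eq:explicit} implies
$$sI(z)+(1-s)I(z')\geq C_\eps\quad\mbox{whenever}\ z-z'\geq2\eps.$$
Let $\nu$ be a finite mixture of laws $\nu^s_{t-\eps,u+\eps}$ with
$t\leq u$. For the threshold $x$, the tilted probability of
$\{X_i\leq x\}$ is continuous in $x$ and goes from 0 to 1. Choose
$x$ so that it equals $\lambda$. By \eqref{eq:def-B},
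$$B(\nu,x)=\int I(x-\theta)\,\nu(d\theta)\geq C_\eps.$$
So Proposition \ref{prop:estimator} applies with the constant
functions $C_\eps$ and $s$, and we conclude by
\eqref{eq:oracle-bound}.

(ii) Choose $t,u\in J$ with $x=x^*+t-u$, and put
$\nu_t:=\nu^s_{t-\eps,t+\eps}$ and $\nu_u:=\nu^s_{u-\eps,u+\eps}$.
The set $\D$ is compact, the optimal design is unique, and
$B(\nu^{s'}_{-\eps,\eps},x^*)$ is strictly concave in $s'$. Hence
$s$ is the only maximizer of $s'\mapsto\Psi(\nu^{s'}_{-\eps,\eps})$,
and Theorem \ref{th:criterion} applies to the two pairs.

Suppose that statement (ii) of that theorem holds. Then for each
$\eta\in(0,1)$ there is a design $d_\eta$ such that
$B((1-\eta)\nu_t+\eta\nu_u,d_\eta)\geq C_\eps-\eta^2$. As $\eta\to0$
we get $B(\nu_t,d_\eta)\to C_\eps$. So, along a sequence and after
exchanging the answers if necessary, $d_\eta$ converges to the
threshold $t+x^*$, and the tilted law $q_\eta$ of $(\nu_t,d_\eta)$
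converges to $(\lambda,1-\lambda)$. Using $q_\eta$ in
\eqref{eq:def-B}, we obtain
$$C_\eps-\eta^2\leq(1-\eta)C_\eps+\eta\int K(q_\eta|p_{\theta,d_\eta})\,\nu_u(d\theta).$$
The integral is thus at least $C_\eps-\eta$, and it converges to
the left hand side of \eqref{eq:explicit} at $x$. This contradicts
the choice of $x$. Therefore \eqref{eq:strict-loss} holds, and
$e_n(t)+e_n(u)\geq e^{-n(C_\eps-\alpha)}$ for all procedures and all
large $n$.
\end{proof}

\section{Examples}\label{sec:examples}
In this section all quantizers are allowed, and $m=2$ unless stated
otherwise. We begin with a lemma which identifies the best
threshold for several symmetric distributions. For
$F(-x)=1-F(x)$ we write
$$G(x):=\log\frac{F(x)}{1-F(x)},\qquad
I(x):=H\big(\tfrac12\big|F(x)\big)=\log\cosh\frac{G(x)}2,$$
so that $I$ is the rate function of the sample median.

\begin{lemma}[Optimality of the median]\label{lem:median}
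Let $F$ be symmetric with a positive continuous density, and assume
one of the following:\\
(i) $G$ is concave on $[0,\infty)$;\\
(ii) $G$ is convex on $[0,\infty)$ and $y\mapsto I(\sqrt y)$ is
strictly concave.\\
Then $C(-\eps,\eps;x)\leq I(\eps)$ for every threshold $x$, with
equality if and only if $x=0$.
\end{lemma}
\begin{proof}
Let $\varphi$ be even, with $\varphi(0)=0$ and
$y\mapsto\varphi(\sqrt y)$ increasing and strictly concave. For
$u\neq v$, $w\in[0,1]$ and $z:=wu+(1-w)v$, we have
$wu^2+(1-w)v^2=z^2+w(1-w)(u-v)^2$. Concavity and subadditivity give
\begin{equation}\label{eq:subadditive}
w\varphi(u)+(1-w)\varphi(v)-\varphi(z)\leq\varphi\Big(\frac{u-v}2\Big),
\end{equation}
with equality if and only if $w=1/2$ and $u=-v$.

The function $\varphi(v)=\log\cosh(v/2)$ is of this type, and with
this choice $B(\nu^w_{-\eps,\eps},x)$ is the left hand side of
\eqref{eq:subadditive} for $u=G(x+\eps)$ and $v=G(x-\eps)$. In
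particular $C(-\eps,\eps;0)=I(\eps)$. In case (i), $G'$ is even and
nonincreasing on $[0,\infty)$, so $u-v\leq2G(\eps)$ and the claim
follows.

In case (ii) we may assume $x>0$. As in Remark \ref{rem:MQ}, there
is $z=w(x+\eps)+(1-w)(x-\eps)$ with $w\in(0,1)$ such that
$\lambda:=F(z)$ satisfies
$$C(-\eps,\eps;x)=H(\lambda|F(x\pm\eps))
=I(x\pm\eps)-I(z)-\big(\lambda-\tfrac12\big)(G(x\pm\eps)-G(z)).$$
Since $I(x+\eps)>I(x-\eps)$, we have $\lambda>1/2$ and $z>0$. The
chord of $G$ over $[x-\eps,x+\eps]$ lies above $G$ at $z$. This is
clear if $x\geq\eps$. Otherwise the chord is nonnegative at 0,
because $G(y)/y$ is nondecreasing for $y>0$, and we use convexity
on $[0,x+\eps]$. Averaging the two identities with weights $w$ and
$1-w$, we get
$$C(-\eps,\eps;x)\leq wI(x+\eps)+(1-w)I(x-\eps)-I(z)<I(\eps)$$
by \eqref{eq:subadditive} with $\varphi=I$.
\end{proof}

\begin{example}[Normal, logistic and Laplace location parameters]\label{ex:symmetric}
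These densities are log-concave, and we check that Lemma
\ref{lem:median} applies. For the logistic distribution $G(x)=x$,
and for the Laplace distribution $G'(x)=1/F(x)$ for $x>0$; so (i)
holds in both cases. For the Normal distribution
$G'(x)=h(x)+h(-x)$, where the hazard rate $h$ is convex (Sampford
1953); hence $G$ is convex on $[0,\infty)$. Moreover, integrating
the standard bivariate Normal density outside a square in polar
coordinates,
$$e^{-2I(x)}=4\Phi(x)\Phi(-x)=\frac4\pi\int_0^{\pi/4}\exp\Big(-\frac{x^2}{2\cos^2\omega}\Big)d\omega.$$
This is strictly log-convex in $x^2$, so (ii) holds. By Theorem
\ref{th:logconcave}, for every $\eps<(b-a)/2$,
$$\lim_{n\to\infty}-\frac1n\log r_n(\eps)=I(\eps)=\left\{\begin{array}{ll}
-\frac12\log(4\Phi(\eps)\Phi(-\eps))&\ \mbox{(Normal)}\\[2pt]
\log\cosh(\eps/2)&\ \mbox{(logistic)}\\[2pt]
\frac\eps2-\frac12\log(2-e^{-\eps})&\ \mbox{(Laplace)}.
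\end{array}\right.$$
Here $\psi_1=-\psi_2$, and \eqref{eq:recursion} is the up-and-down
design of (Dixon and Mood 1948). With steps of size $n^{-1/2}$ the
same design serves for all $\eps$. In the Normal and logistic
models the likelihood ratios are strictly monotone, so the
threshold $t$ is the only optimal quantizer for $(t-\eps,t+\eps)$,
up to exchanging the answers. By Proposition \ref{prop:rounds}, no
procedure with a bounded number of rounds is efficient in these
two models.
\end{example}

\begin{example}[Gumbel, Weibull and Pareto distributions]\label{ex:Weibull}
The Gumbel density is log-concave, so Theorem \ref{th:logconcave}
applies to its location parameter for every $m$. If
$F_\theta(x)=1-\exp(-(x/\theta)^\rho)$ for $x>0$, then $\log X_i$ has
location parameter $\log\theta$ and log-concave density
$\rho\exp(\rho x-e^{\rho x})$. If $F_\theta(x)=1-x^{-1/\theta}$ for
$x>1$, the same holds for $\log\log X_i$ with $\rho=1$. In both
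cases efficient procedures for $\log\theta$ exist at every accuracy
and for every $m$. This includes the heavy-tailed Weibull
distributions with $\rho<1$.
\end{example}

\begin{example}[A skewness parameter whose optimal level is unknown]\label{ex:skew}
Let $F$ have a positive density, and let
$F_\theta:=F+\theta F(1-F)$ with $[a,b]\subset(-1,1)$. We
parametrize the threshold $x$ by $d=F(x)/(1-F(x))$. A direct
computation gives
$$\frac1{\FI(\theta,d)}=(1-\theta)d+\frac{1+\theta}d+2-\theta^2.$$
So the Fisher information has a unique and nondegenerate maximum at
$d^*(\theta)=\sqrt{(1+\theta)/(1-\theta)}$, which corresponds to the
level $\lambda=(1+\theta)/2$. It tends to zero uniformly in
$\theta$ as $d\to0$ or $d\to\infty$, and the scores are bounded.
Hence Condition \ref{cond:regular} holds for the thresholds, with
$D$ a large compact subinterval of $(0,\infty)$. The likelihood
ratios are monotone, so other quantizers do not increase
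$C_\eps(t)$. By Theorem \ref{th:regular} and Remark \ref{rem:MQ},
for each small $\eps$ one procedure attains at every $t$ the
exponent of the best MQ estimator for $(t-\eps,t+\eps)$.
\end{example}

The last example shows that the restriction on $\eps$ cannot be
removed in general.

\begin{theorem}[Cauchy location parameter]\label{th:Cauchy}
Let $f(x)=1/(\pi(1+x^2))$, let all binary quantizers be allowed, and
let $\eps<(b-a)/2$. Then
$$C_\eps=I(\eps)=-\frac12\log\Big(1-\frac4{\pi^2}\arctan^2\eps\Big).$$
Let $\eps_c\simeq1.066$ be the unique positive solution of
$$2x\arctan x\,(\pi^2-4\arctan^2x)=\pi^2+4\arctan^2x.$$
If $\eps\leq\eps_c$, an efficient procedure exists and
$-\frac1n\log r_n(\eps)\to I(\eps)$. If $\eps>\eps_c$, no procedure
is efficient and $\limsup_n-\frac1n\log r_n(\eps)<I(\eps)$.
\end{theorem}
\begin{proof}
We first find the optimal quantizer. Put $\rho:=\sqrt{1+\eps^2}$
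and $W:=\log|(\rho+X)/(\rho-X)|$. Then $W\leq0$ if and only if
$X\leq0$, and
$$\frac{f(X-\eps)}{f(X+\eps)}=\frac{\rho+\eps\tanh W}{\rho-\eps\tanh W}.$$
By Lemma \ref{lem:quantizers}, every optimal quantizer compares $W$
with a constant. A real M\"obius map with positive determinant
sends a Cauchy law to a Cauchy law, and it acts in the same way on
the complex parameter formed by location and scale (McCullagh
1996). The map $z\mapsto(\rho+z)/(\rho-z)$ sends $\pm\eps+i$ to
$i(\rho\pm\eps)$. So for $\theta=\pm\eps$ the variable $W$ has the
density $1/(\pi\cosh w)$ translated by $\pm\log(\rho+\eps)$. For
this density, with $\phi:=\arctan\sinh w$,
$$G'(w)=\frac{\pi\cos\phi}{\pi^2/4-\phi^2}
=\frac4\pi\prod_{k\geq2}\Big(1-\frac{4\phi^2}{(2k-1)^2\pi^2}\Big),$$
which decreases on $[0,\infty)$. By Lemma \ref{lem:median}(i), the
only optimal question is whether $W\leq0$, that is, whether
$X\leq0$. Thus $C_\eps=I(\eps)$, and Theorem \ref{th:explicit}
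applies with $x^*=0$ and $s=\lambda=1/2$. Since $I$ is even,
\eqref{eq:explicit} becomes
\begin{equation}\label{eq:midpoint}
I(\eps+x)+I(\eps-x)\geq2I(\eps).
\end{equation}

For $x>0$ put $\phi:=\arctan x$ and $g(\phi):=\pi^2/(4\phi)-\phi$.
The function $R:=1/I'$ is given by $R(x)=(1+x^2)g(\phi)$, and
differentiation gives
$$R'(x)=2xg(\phi)+g'(\phi),\qquad R'''(x)=\frac{g'''(\phi)+4g'(\phi)}{(1+x^2)^2}.$$
Both $g'$ and $g'''$ are negative, so $R'$ is strictly concave. As
$R$ is positive on $(0,\infty)$, $R'$ must then be strictly
increasing. Moreover $R'(0+)=-\infty$, and $R(x)\sim2x$ as
$x\to\infty$. Hence $R'$ has a unique zero, and the equation
$R'(x)=0$ is the one which defines $\eps_c$.

Let $\eps\leq\eps_c$. For $0<x<\eps$, the concavity of $R'$ gives
$$R(\eps+x)-R(\eps-x)\leq2xR'(\eps)\leq0,$$
that is, $I'(\eps+x)\geq I'(\eps-x)$. For $x\geq\eps$ this
inequality is obvious from the signs. So the left hand side of
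\eqref{eq:midpoint} is nondecreasing in $x\geq0$, and
\eqref{eq:midpoint} holds on $\R$. If instead $\eps>\eps_c$, then
$I''(\eps)=-R'(\eps)/R(\eps)^2<0$, and \eqref{eq:midpoint} fails for
all small $x\neq0$. The two parts of Theorem \ref{th:explicit}
complete the proof.
\end{proof}

\end{document}
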